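\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Chain Pricing in Barter Exchanges: Hardness on Supercritical Sparse
Random Graphs and an Exponential Bound for Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A branch-and-price solver for kidney exchange searches one compatibility graph
many times, under changing dual values, for a positive-price cycle of length at
most $L$ or chain of length at most $K$. Plaut, Dickerson, and Sandholm proved
that this problem is NP-complete on worst-case graphs. We show that worst-case
duals suffice: the graph can be random, and every transplant can have weight
one. Take $n$ patient-donor pairs, a growing number of altruists, and edge
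probability $(1+\varepsilon)/n\le p\le n^{-\varepsilon}$. Let $L<K\le n^c$ for
a small constant $c>0$. With high probability, the graph is hard to price in two
senses. First, if $K-L\ge n^{\Omega(1)}$, then 3-colorability on
$n^{\Omega(1)}$ vertices reduces to pricing on this very graph. Second, if
$K-L$ exceeds a large constant multiple of $\lambda=\log n/\log(np)$, then every
monotone real circuit that prices the graph has $2^{\Omega((K-L)/\lambda)}$
gates. This bound needs no complexity assumption, covers dynamic programs built
from $\min$, $\max$, and $+$, and is tight up to the constant in the exponent
and a polynomial factor when $p\ge n^{-1+\varepsilon}$. The range of densities
is essentially the right one. With high probability, pricing for all duals takes
polynomial time when $p\le(1-\varepsilon)/n$ or $p$ is constant, and time
$2^{n^{o(1)}}$ when $p=n^{-o(1)}$.
\end{abstract}

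\end{frontmatter}

\section{Introduction}

A barter exchange reallocates goods among its participants without payments. In
kidney exchange~\cite{RSU}, a participant is a patient together with a willing
but incompatible donor. The market is described by a directed
\emph{compatibility graph} $G$, whose vertices are the patient-donor pairs $P$
and the altruistic donors $A$. An edge $(u,v)$ means that the donor at $u$ can
give to the patient at $v$. There are no loops, and no edge enters an altruist.
Transplants are arranged along cycles with at most $L$ edges and along
\emph{chains}, which are simple paths that start at an altruist and have at most
$K$ edges.

Clearing the market means packing disjoint cycles and chains of maximum total
weight. The natural integer program has a column for each cycle and chain, and
is solved by branch and price~\cite{ABS}. The solver repeatedly obtains dual
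values from a restricted linear program, and then solves the \emph{pricing
problem}: it looks for a column of positive price. The duals change from call to
call, while the underlying graph stays the same.

Cycles can be priced in polynomial time~\cite{GKW,PDSfast}. Plaut \emph{et
al.}~\cite{PDS} proved that pricing chains is NP-complete, by a reduction from
Hamiltonian path. Stronger worst-case statements follow from work on directed
paths. The theorem of Fortune \emph{et al.}~\cite{FHW} on two disjoint paths
gives NP-hardness with two edges of negative reduced weight, and Bj\"orklund
\emph{et al.}~\cite{BHK} show that long paths are hard to approximate.
Ajaykrishnan \emph{et al.}~\cite{ELSX} exclude an effectively subexponential
dependence on $k$ for finding a directed $k$-vertex path, unless
$\mathrm{FPT}=\mathrm{W}[1]$. On the algorithmic side, Nederlof~\cite{Ned} finds
a minimum-weight $k$-vertex path in time $2^{k+o(k)}$ times a polynomial, and
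chain pricing has been implemented with color coding~\cite{PCC} and decision
diagrams~\cite{RBA}.

These hardness results have two limitations. The first is that the reduction
chooses the graph, whereas kidney exchange pools are commonly modeled by dense
or sparse random graphs~\cite{AR,AGRR}. The second is that they are conditional.
The usual way to turn NP-hardness into an exponential bound was the Exponential
Time Hypothesis, whose reported refutation has now led to a subexponential
algorithm for the traveling salesperson problem~\cite{JMNW}. The closest
unconditional result we know is the exponential bound of Jerrum and
Snir~\cite{JS} for tours. It concerns complete graphs with arbitrary edge
weights, and circuits that compute the exact optimum using only $\min$ and $+$.

In this paper we address both limitations, keeping the duals worst-case as
in~\cite{PDS}. Theorem~\ref{thm:main} shows that almost every unit-weight
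compatibility graph with edge probability between $(1+\varepsilon)/n$ and
$n^{-\varepsilon}$, and with a growing number of altruists, is hard to price.
The NP-hardness reduction needs $L$ to be at most a small power of $n$, and
$K-L$ to be at least some power of $n$. The theorem also gives an unconditional
lower bound for circuits with arbitrary monotone real gates that merely decide
whether a positive-price chain exists. On a suitable worst-case graph, this bound
is $2^{\Omega(K-L)}$ for every $L$ and all large $K-L$
(Theorem~\ref{thm:worst}). We know of no earlier results of either kind. We also
give algorithms showing that the range of densities and the exponent $K-L$ are
essentially best possible.

\section{The pricing problem with unit weights}

Throughout, every transplant has weight one. Let $\delta_v\ge0$ be the dual value
of vertex $v$. The price of a cycle or chain is its number of edges minus the sum
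of its duals. Give each pair $v$ the \emph{cost} $\delta_v-1$, and each altruist
$a$ the cost $\delta_a$. A cycle or chain has positive price exactly when its
total cost is negative, and we then call it \emph{negative}.

A dual vector is \emph{admissible} if its entries lie in $[0,3]$, at most two
pairs have negative cost, and no cycle of length at most $L$ is negative. Our
lower bounds use only admissible duals. They therefore apply both to pricing
chains alone and to pricing cycles and chains jointly. We allow $L=1$, which
means that no cycles are used.

A \emph{monotone circuit}~\cite{Pud,HC} is a sequence of gates. Each gate is an
input, a real constant, or an arbitrary nondecreasing function
$\mathbb R^2\to\mathbb R$ of two earlier gates. The circuit \emph{prices} $G$ if,
given admissible duals as inputs, its last gate is negative exactly when $G$ has
a negative chain. The circuit may depend on $G$, $K$, and $L$ in any way.
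Unrolling Bellman-Ford, dynamic programming over vertex subsets, deterministic
color coding, or a shortest-path computation in a precompiled decision diagram
gives a monotone circuit. Algorithms that branch on comparisons, such as
dominance tests between labels, need not fit this model.

The \emph{random compatibility graph} $G(n,p)$ has $n$ pairs, and a number of
altruists that is at most $n$ and tends to infinity with $n$. Each possible edge
is present independently with probability $p=p(n)$, a rational number known to
the algorithms. An event holds \emph{with high probability} if its probability
tends to one as $n\to\infty$. Running times omit a factor polynomial in the bit
length of the numerical input.

\section{Tractable cases}

We first mark the limits of any hardness result. We use deterministic color
coding~\cite{AYZ}. It supplies $2^{O(k)}\log|V|$ colorings of $V=P\cup A$ with
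$k$ colors, such that each set of at most $k$ vertices gets distinct colors in
one of them. Dynamic programming over color sets then finds a cheapest
$k$-vertex path from, or cycle through, a given vertex in time
$2^{O(k)}|V|^{O(1)}$. With one more counter, we can prescribe how many of its
vertices lie in a given set.

\begin{proposition}\label{prop:easy}
Let $G$ be any compatibility graph.
\begin{enumerate}
\item[(a)] If at most one pair has negative cost, a negative chain can be found,
or ruled out, in polynomial time.
\item[(b)] If $K>L$, some monotone circuit with $2^{O(K-L)}|V|^{O(1)}$ gates
prices $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A shortest negative chain ends at the pair of negative cost, so we may delete
the edges leaving that pair. No negative cycle remains, and Bellman-Ford applies.

(b) Let $d=K-L$. In a walk $(v_0,\dots,v_k)$ from an altruist with $k\le K$, call
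position $i\ge1$ \emph{exposed} if $i\le d$ or $i>k-d$. Suppose that the exposed
positions hold distinct vertices. If $1\le i<j\le k$ and $j-i>L$, then both $i$
and $j$ are exposed. Hence any two visits to one vertex are at most $L$ steps
apart. A closest such repetition bounds a cycle of length at most $L$, whose cost
is nonnegative. Deleting this cycle does not increase the distance between any
two remaining visits. Repeating the deletion gives a chain that costs no more than
the walk.

It therefore suffices to minimize over walks whose exposed vertices, at most $2d$
in number, are distinct. For each $k$ and each coloring with $2d$ colors, use the
dynamic program whose state is the position, the current vertex, and the set of
colors seen at exposed positions. It needs only $\min$, $+$, and constants.
\end{proof}

The next result treats very sparse and dense pools. In the dense case we exploit
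the absence of large edge-free pairs of sets, as McDiarmid and Yolov~\cite{MY} do
for undirected Hamiltonicity. The depth-first search step is from Ben-Eliezer
\emph{et al.}~\cite{BKS}.

\begin{proposition}\label{prop:density}
With high probability, $G(n,p)$ is such that, for all duals and all $K$, a chain
of maximum price can be found
\begin{enumerate}
\item[(a)] in polynomial time, if $p\le(1-\varepsilon)/n$ for a fixed
$\varepsilon>0$;
\item[(b)] in time $n^{O(1/p^2)}$, for any $p>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If an altruist reaches $k$ pairs, then a search from it finds $k$ edges among
the first $kn$ possible edges that it inspects. By the Chernoff bound, this has
probability $e^{-\Omega(\varepsilon^2k)}$. So with high probability all chains
have length $O(\log n)$, and color coding applies.

(b) Let $r=\lceil24\ln n/p\rceil$. With high probability,
\begin{equation}\label{eq:dense}
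\text{for all disjoint $X,Y\subseteq P$ with $|X|,|Y|\ge r$, at least
$p|X||Y|/2$ edges go from $X$ to $Y$.}
\end{equation}
Indeed, for sets of size exactly $r$ the failure probability is at most
$n^{2r}e^{-pr^2/8}\le n^{-r}$, and larger sets follow by averaging.

Fix an altruist $a$ and a length $k\le\min\{K,n\}$. We find a cheapest chain from
$a$ with exactly $k$ pairs. Color coding is fast enough if $k\le60r/p$, so assume
$k>60r/p$. Order the pairs by cost, and let $S$ consist of the first $k$. A pair
is \emph{good} if it has at least $28r$ in-neighbors and at least $28r$
out-neighbors in $S$. The other pairs, and $a$, are \emph{bad}. By
\eqref{eq:dense}, any set $X$ of $r$ pairs sends more than $28r^2$ edges to
$S\setminus X$, and likewise receives more than $28r^2$. So fewer than $2r$
vertices are bad. Let $S_0\subseteq S$ consist of the first $k-6r$ good pairs.

Form $G^+$ on $P\cup\{a\}$ by adding an edge from every pair to $a$, and edges in
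both directions between any two good pairs. Take a cycle through $a$ in $G^+$
with more than $4r$ edges, and delete its edges that join two good pairs. At least
one edge is deleted. We call the resulting paths its \emph{pieces}. Their ends are
good, and their edges belong to $G$, except for the one entering $a$. The pieces
with more than one vertex have fewer than $6r$ vertices in total.

A \emph{skeleton} is a cycle $\Sigma$ through $a$ in $G^+$ with at most $12r$
vertices, exactly $6r$ of which are pairs outside $S_0$. The set
$S_0\cup V(\Sigma)$ then consists of $a$ and $k$ pairs. Color coding finds a
skeleton that minimizes the cost of this set, in time $2^{O(r)}n^{O(1)}$. Two
claims complete the proof.

\emph{For every chain from $a$ with $k$ pairs, some skeleton gives a set of no
greater cost.} Close the chain into a cycle of $G^+$. Take its pieces with more
than one vertex, and add one-vertex pieces outside $S_0$ until exactly $6r$ pairs
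outside $S_0$ have been taken. This is possible because $|S_0|=k-6r$. The chosen
pieces concatenate to a skeleton $\Sigma$. Passing from the chain to
$S_0\cup V(\Sigma)$ exchanges good pairs outside $S_0$ for equally many pairs in
$S_0$, which does not increase the cost.

\emph{For every skeleton $\Sigma$, a chain with vertex set $S_0\cup V(\Sigma)$
can be built in polynomial time.} Run depth-first search in $G$ on
$R=S_0\setminus V(\Sigma)$, a set of at least $k-18r$ pairs. At some moment the
finished and unvisited sets have equal size. No edge goes from the former to the
latter, so both have size below $r$. The stack is then a path that misses fewer
than $2r$ vertices of $R$. An edge from its last $r$ vertices to its first $r$
gives a cycle $C$ that misses fewer than $22r$ vertices of $S$. Thus every good
pair has at least $6r$ in-neighbors and $6r$ out-neighbors on $C$.

We now absorb into $C$ a path $u\leadsto v$ that has good ends and is disjoint
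from $C$. An edge $(x,x')$ of $C$ has \emph{type 1} if $(x,u)$ is an edge of $G$,
and \emph{type 2} if $(v,x')$ is. It may have both types. Follow $C$ until $3r$
edges of one type have been seen. This splits $C$ into an arc with at least $3r$
edges of type 1 and an arc with at least $3r$ edges of type 2. Let $E_1$ be $r$
edges of type 1 on the former arc. On the latter, let $E_2$ be the first $r$ edges
of type 2, and let $E_3$ be the next $2r$ edges. These sets occur in the cyclic
order $E_1,E_2,E_3$.

By \eqref{eq:dense}, fewer than $r$ tails of $E_3$ have no edge to a head of
$E_1$, and fewer than $r$ heads of $E_3$ have no edge from a tail of $E_2$. So
there are $(x,x')\in E_1$, $(y,y')\in E_2$, and $(z,z')\in E_3$ such that $(z,x')$
and $(y,z')$ are edges. Then
\[
x\to u\leadsto v\to y'\leadsto z\to x'\leadsto y\to z'\leadsto x
\]
is a cycle through the path and all vertices of $C$. In this way we absorb the
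remaining vertices of $R$, and then the pieces of $\Sigma$, taking the piece that
contains $a$ last. Deleting the edge into $a$ leaves the required chain.
\end{proof}

\section{Main result}

Proposition~\ref{prop:density} gives polynomial time below density $1/n$ and at
constant density, and time $2^{n^{o(1)}}$ whenever $p=n^{-o(1)}$. We now show that
the densities in between are hard.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ with the following
property. Let
\[
\frac{1+\varepsilon}{n}\le p\le n^{-\varepsilon},\qquad
\lambda=\frac{\log n}{\log(np)},\qquad 1\le L\le n^c,\qquad K-L\ge C\lambda,
\]
and put $d=\min\{K-L,n^c\}$. With high probability, $G=G(n,p)$ satisfies both
statements below.
\begin{enumerate}
\item[(a)] A fixed deterministic polynomial-time algorithm, given $G,p,K,L$ and
any undirected graph $F$ with at most $\sqrt{d/(C\lambda)}$ vertices, outputs
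admissible duals under which $G$ has a negative chain if and only if $F$ is
3-colorable.
\item[(b)] Every monotone circuit that prices $G$ has at least $2^{d/(C\lambda)}$
gates.
\end{enumerate}
\end{theorem}

Here $\lambda=O(\log n)$ always, and $\lambda\le1/\varepsilon$ when
$p\ge n^{-1+\varepsilon}$. The proof has three steps. We encode constraint
satisfaction by short paths in a fixed graph, find a stretched copy of that graph
inside $G$, and bound the monotone complexity of constraint satisfaction.

\subsection{Encoding constraints by chains}

A \emph{constraint scheme} has $q$ variables with values in $\{0,1\}^h$, where
$h\ge1$, and $m$ constraints. Each constraint is an ordered pair of distinct
variables. Variable $i$ occurs in $\Delta_i\ge1$ constraints, and its occurrences
are numbered $1,\dots,\Delta_i$. An \emph{instance} declares, for each constraint,
which pairs of values are allowed. It is satisfiable if some assignment uses only
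allowed pairs.

Given a scheme and an integer $B\ge1$, we construct a directed graph $H$ with edge
costs. Only the costs depend on the instance. Two ideas are borrowed: routes
running in opposite directions constrain each other, as in the switch of Fortune
\emph{et al.}~\cite{FHW}, and binary trees compare $h$-bit values along paths of
length $O(h)$, as in Ajaykrishnan \emph{et al.}~\cite{ELSX}.

View the binary strings of length at most $h$ as a tree with root $\emptyset$, and
write $\bar v$ for the sibling of $v$. Variable $i$ has vertices $f_u^i,b_u^i$ for
each string $u$. It also has vertices $s_v^i,f_{v,j}^i,b_{v,j}^i$ for each nonempty
string $v$ and each $j\le\Delta_i$. We omit $i$ when it is clear. There are
further vertices $a$, $\omega$, $f_\emptyset^{q+1}$, $b_\emptyset^{q+1}$, and
$t_1,\dots,t_m$, and we put $t_0=f_\emptyset^{q+1}$.

\emph{Guard edges.} For each string $u$ and each child $v$ of $u$, add the paths
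\begin{gather*}
f_u\to s_v\to f_{v,1}\to\dots\to f_{v,\Delta}\to f_v,\\
b_v\to b_{v,\Delta}\to\dots\to b_{v,1}\to s_{\bar v}\to b_u.
\end{gather*}
For each leaf $u$, add $f_u^i\to f_\emptyset^{i+1}$ and
$b_\emptyset^{i+1}\to b_u^i$. By following the prefixes of its values, an
assignment determines a \emph{forward route} from $f_\emptyset^1$ to
$f_\emptyset^{q+1}$ and a \emph{backward route} from $b_\emptyset^{q+1}$ to
$b_\emptyset^1$. These routes are disjoint. Their total number of edges is $W-1$,
where
\[
W=1+2\sum_{i}\bigl(h(\Delta_i+2)+1\bigr)\le1+16mh.
\]
Every guard edge costs $1/W$.

\emph{Reading edges.} For occurrence $j$ of a variable and each nonempty $v$, add
the edge $f_{\bar v,j}\to b_{\bar v,j}$, called the \emph{probe} of $v$. An edge
into a probe will mean an edge into its tail, and an edge out of a probe will mean
an edge out of its head. Consider constraint $k$. In its first occurrence, join
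$t_{k-1}$ to the probes of $0$ and $1$, and join each probe to the probes of the
children of its string. In its second occurrence, join the probes of $0$ and $1$
to $t_k$, and join every other probe to the probe of the parent of its string. All
these edges cost $0$. Finally, for all leaves $u,u'$, add a \emph{table edge} from
the probe of $u$ in the first occurrence to the probe of $u'$ in the second. It
costs $0$ if $(u,u')$ is allowed, and $1$ otherwise.

\emph{Remaining edges.} Add $a\to f_\emptyset^1$ with cost $1$, and
$b_\emptyset^1\to\omega$ with cost $-1$. Add a \emph{bridge}, which is a path of
$B$ edges from $t_m$ to $b_\emptyset^{q+1}$ with new inner vertices. Its last edge
costs $-1$, and its other edges cost $0$.

The graph $H$ has $B+O(m4^h)$ vertices and $B+O(m4^h)$ edges. Each of its two
negative edges is the only edge entering its head. Since $\omega$ is a sink, every
negative cycle contains the whole bridge, and so has more than $B$ edges.

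\begin{lemma}\label{lem:gadget}
If the instance is satisfiable, then $H$ has a negative simple path from $a$ with
at most $B+23mh$ edges. Otherwise, $H$ has no negative simple path from $a$.
\end{lemma}

\begin{proof}
Given a satisfying assignment, start at $a$ and take the forward route. For each
constraint, go down the probes of the prefixes of its first value, cross the table
edge, and go up the probes of the prefixes of its second value. Then take the
bridge, the backward route, and the edge to $\omega$. The probes used lie at
siblings of prefixes, which the two routes avoid, so this path is simple. It has
$2+(W-1)+m(4h+1)+B\le B+23mh$ edges and costs $-1/W$.

Conversely, take a negative simple path from $a$. Its first edge costs $1$, so it
contains both negative edges. It therefore has at most $W-1$ guard edges and no
forbidden table edge. Let $Q$ be its part from $a$ to $t_m$, and let $Q'$ be its
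part from $b_\emptyset^{q+1}$ to $\omega$. These parts are disjoint. We trace $Q$
forward and $Q'$ backward, starting at $f_\emptyset^1$ and $b_\emptyset^1$.

Suppose that we have reached $f_u$ and $b_u$, where $u$ is not a leaf. Then $Q$
continues to $s_v$ for a child $v$ of $u$. The in-neighbors of $b_u$ are $s_v$ and
$s_{\bar v}$, so $Q'$ came from $s_{\bar v}$. The out-neighbors of $s_v$ are $b_u$
and $f_{v,1}$, so $Q$ continues to $f_{v,1}$. The in-neighbors of $s_{\bar v}$ are
$f_u$ and $b_{v,1}$, so $Q'$ came from $b_{v,1}$. Whenever $f_{v,j}\in Q$ and
$b_{v,j}\in Q'$, neither part can use the probe between them. Only one other edge
leaves $f_{v,j}$, and only one other edge enters $b_{v,j}$. So we reach $f_v$ and
$b_v$. At a leaf, both steps to the next variable are forced.

Thus the path contains the forward and backward routes of a single assignment.
These account for all its guard edges. From $t_0$ to $t_m$ it uses only reading
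edges, so for each constraint it probes all nonempty prefixes of an allowed pair
$(u,u')$. Suppose that $u$ differs from the assigned value, and let $v$ be its
shortest prefix on which they differ. The forward route then visits
$f_{\bar v,j}$, which also belongs to the probe of $v$. This contradicts
simplicity. The same holds for $u'$, so the assignment is satisfying.
\end{proof}

For $\tau\ge1$, a \emph{$\tau$-expansion} of $H$ is obtained as follows. Replace
each vertex by a \emph{center}, an out-tree rooted there with one leaf for each
outgoing edge, and an in-tree rooted there with one leaf for each incoming edge.
All these leaves have depth $\tau$, and the trees are disjoint apart from their
common centers. Replace each edge by a \emph{link} from its leaf in the out-tree to
its leaf in the in-tree. An edge of $H$ thus becomes a path of length
$\ell=2\tau+1$. We say that $G$ \emph{hosts} the expansion if it contains it as an
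induced subgraph, with an altruist as the center of $a$ and pairs everywhere else.

\begin{lemma}\label{lem:duals}
Let $B=\lceil L/\ell\rceil$ and $K\ge L+24\ell mh$, and suppose that $G$ hosts a
given $\tau$-expansion of $H$. From an instance we can compute, in polynomial time,
admissible duals under which $G$ has a negative chain if and only if the instance
is satisfiable. For each table edge, one dual equals $1$ or $2$ according as its
pair of values is allowed or forbidden. No other dual depends on the instance.
\end{lemma}

\begin{proof}
Give dual $0$ to the center of $a$, and dual $3$ to every vertex outside the
expansion. For each edge $e$ of $H$, give the tail of its link the dual
$1+\operatorname{cost}(e)$. Give all other vertices dual $1$.

Exactly two pairs have negative cost, namely $-1$. Every outside vertex costs at
least $2$, so all negative cycles and chains lie within the expansion. A negative
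cycle there corresponds to a negative cycle of $H$, and has length more than
$\ell B\ge L$. Hence the duals are admissible.

If the instance is satisfiable, the path of Lemma~\ref{lem:gadget} gives a negative
chain of length at most $\ell(B+23mh)\le K$. Conversely, a shortest negative chain
ends at the tail of the link of a negative edge $e$. The centers that it visits
form a simple path in $H$ from $a$ to the tail of $e$. This path avoids the head of
$e$, which can be entered only through $e$. Appending $e$ gives a simple path with
the same cost as the chain, so the instance is satisfiable.
\end{proof}

\subsection{Finding the encoding in a random graph}

We grow trees in both directions and then join their leaves. This is a standard
way to study reachability in random directed graphs; see Karp~\cite{Karp}. We
inspect edges sparingly, so that the copy we find is also induced.

\begin{lemma}\label{lem:embed}
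Let $\varepsilon$, $p$, and $\lambda$ be as in Theorem~\ref{thm:main}. There is an
integer $1\le\tau\le3\lambda$, computable from $n$ and $p$, with the following
property. If $H$ has at most $n^{\varepsilon/20}$ vertices and at most
$n^{\varepsilon/20}$ edges, then with high probability a deterministic
polynomial-time algorithm finds a $\tau$-expansion of $H$ hosted by $G(n,p)$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{np}\ge1+\varepsilon/3$ and $T=\lceil n^{2/3}\rceil$. Define
$n_0=1$ and $n_{i+1}=\min\{T,\lceil\rho n_i\rceil\}$, and let $\tau$ be the first
index with $n_\tau=T$. The sequence increases strictly up to this index, and
$\tau\le\lceil\log T/\log\rho\rceil\le3\lambda$.

To grow an out-tree, mark its center as used and make it layer $0$. Given layer
$i$, go through the unused pairs. For each, inspect the possible edges to it from
layer $i$, one at a time, until one is present. If one is found, the pair becomes
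used and joins layer $i+1$, with that edge as its tree edge. Stop as soon as the
layer has $n_{i+1}$ vertices, and fail if it never does. The tree is complete when
layer $\tau$ is. In-trees are grown symmetrically.

For each vertex of $H$ other than $a$, try up to $\lceil\log^2n\rceil$ unused pairs
as centers, until both trees are completed. For $a$, try up to that many altruists,
and grow only an out-tree. The vertices of a failed attempt stay used and are
discarded. In total, only $o(n)$ pairs become used. No possible edge is inspected
twice, because each inspection joins a vertex being expanded to an unused one, and
each vertex is expanded at most once in each direction.

Condition on the history before layer $i$ is expanded. The number of unused pairs
that could join the next layer is binomial. For large $n$, its mean is
\[
(1-o(1))\,n\bigl(1-(1-p)^{n_i}\bigr)
\ \ge\ (1-o(1))\min\{\rho^2n_i,\,n^{5/6}\}
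\ \ge\ (1+\varepsilon/4)\min\{\rho n_i,\,T\}.
\]
By the Chernoff bound, this step fails with probability at most $e^{-\gamma n_i}$,
for some $\gamma=\gamma(\varepsilon)>0$. So each tree is completed with conditional
probability at least $\prod_{j\ge1}(1-e^{-\gamma j})$, a positive constant. Since
the number of altruists tends to infinity, with high probability every vertex of
$H$ receives a center.

Divide the last layer of each tree into groups of at least $n^{0.6}$ vertices, with
a separate group for each edge of $H$. For an edge $(u,v)$, inspect the possible
edges from its group in the out-tree of $u$ to its group in the in-tree of $v$,
until one is present. Take that edge as the link. The last layers were never
expanded, so these inspections are new. Each link is missed with probability at
most $(1-p)^{n^{1.2}}\le e^{-n^{0.2}}$.

Keep the centers, the links, and the tree paths between them. They form a
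$\tau$-expansion with $O(n^{\varepsilon/20}\log n)$ vertices. Every edge between
kept vertices that was inspected and found present belongs to the expansion. The
uninspected edges are still independent, each with probability $p$. So the
expansion fails to be induced with probability
$O(p\,n^{\varepsilon/10}\log^2n)=o(1)$. The algorithm checks this last condition,
and reports any failure.
\end{proof}

\subsection{Constraints that are hard for monotone circuits}

The next lemma is, in substance, a case of the lifting theorem of Garg \emph{et
al.}~\cite{GGKS}, applied to parity constraints on an expander. We give a direct
proof of the form we need. It follows the sunflower approach of Lovett \emph{et
al.}~\cite{LMMPZ}; see also de Rezende \emph{et al.}~\cite{RFJNP}.

\begin{lemma}\label{lem:mono}
For every sufficiently large multiple $N$ of $3$, there is a constraint scheme with
$m=N$ and $2^h=O(N^{12})$ that has the following property. Encode an instance by
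one input for each table edge, equal to $1$ if allowed and $2$ if forbidden. Then
every monotone circuit whose output is negative exactly on the satisfiable
instances has $2^{\Omega(N\log N)}$ gates.
\end{lemma}

The proof uses three standard facts.
\begin{itemize}
\item \emph{Expanders}~\cite{Bol}. For some $\varphi\in(0,1]$ and all large even
$q$, there is a cubic graph on $q$ vertices in which every set $U$ of at most $q/2$
vertices has at least $\varphi|U|$ edges to its complement.
\item \emph{Shattering}~\cite{Paj}. A family $Y'\subseteq\{0,1\}^\Omega$ shatters
at least $|Y'|$ subsets of $\Omega$. A set is \emph{shattered} if every bit string
on it is the restriction of a member of $Y'$.
\item \emph{Janson's inequality}~\cite[Theorem 2.14]{JLR}. Let $Z$ be a uniformly
random subset of $\Omega$, and let $(S_x)$ be a finite family of nonempty subsets.
Put $\mu=\sum_x\Pr[S_x\subseteq Z]$. Let $\bar\Delta$ be the sum of
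$\Pr[S_x\cup S_{x'}\subseteq Z]$ over ordered pairs with
$S_x\cap S_{x'}\ne\emptyset$, including $x=x'$. Then $Z$ contains no $S_x$ with
probability at most $e^{-\mu^2/(2\bar\Delta)}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\Gamma$ be such an expander with $q=2N/3$, and let $E$ be its set of $N$ edges.
Put $w=\lceil\varphi q/2\rceil$. If $J\subseteq E$ and $|J|<w$, then $\Gamma-J$ has
a component with more than $q/2$ vertices, since otherwise $2|J|\ge\varphi q$.
Denote this component by $U(J)$.

Fix a vertex $v_0$. The \emph{parity condition} on $z\in\{0,1\}^E$ at a vertex
requires the three incident bits to have odd sum at $v_0$, and even sum elsewhere.
Every $z$ violates the condition at some vertex. For $|J|<w$, call
$\beta\in\{0,1\}^J$ \emph{safe} if it has an extension $z$ that violates exactly
one vertex, and this vertex lies in $U(J)$. By flipping bits along a path in
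$\Gamma-J$, we can move the violation to any vertex of $U(J)$. The empty string is
safe, as $z=0$ shows.

\emph{The scheme and the test instances.} Let $\kappa=N^3$, and let $D$ be the
power of two with $2N^4\le D<4N^4$. The variables are the vertices of $\Gamma$. A
value gives each of the three incident edges a \emph{pointer} in $[D]$, so
$2^h=D^3$. The constraints are the edges of $\Gamma$. Let
\[
X=[D]^E,\qquad\Omega=E\times[D],\qquad Y=\{0,1\}^\Omega.
\]
A \emph{pattern} is a map $\alpha\in[D]^J$ with $J\subseteq E$. We write
$|\alpha|=|J|$, and call $\alpha$ \emph{small} if $|J|<w$. For $y\in Y$, let
$y(\alpha)\in\{0,1\}^J$ have entries $y_{e,\alpha_e}$.

Each $x\in X$ defines a satisfiable instance, in which every constraint allows only
the pair of values given by $x$. Each $y\in Y$ defines an instance in which the
constraint $e$ allows two values if they give $e$ the same pointer, and the bits of
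$y$ that they point to satisfy the parity conditions at both ends of $e$. This
instance is unsatisfiable: a solution would give an $x$ for which $y(x)$ violates
no vertex. We write $g(x)$ and $g(y)$ for the values of a gate $g$ on these
instances.

\emph{Spread families.} A nonempty family $\mathcal F\subseteq X$ of extensions of
a small pattern $\alpha$ is \emph{spread over $\alpha$} if every pattern $\sigma$
on the other edges is extended by at most $\kappa^{-|\sigma|}|\mathcal F|$ of its
members. Put $\eta=e^{-N^2/8}$. We first prove the following.

\begin{quote}
$(\ast)$ Let $\mathcal F$ be spread over $\alpha$. Let $Y'\subseteq Y$ have more
than $\eta|Y|$ members, all with $y(\alpha)=\beta$. Then for some
$x\in\mathcal F$, every extension $z\in\{0,1\}^E$ of $\beta$ equals $y(x)$ for some
$y\in Y'$.
\end{quote}

Let $J$ be the domain of $\alpha$, and put $S_x=\{(e,x_e):e\notin J\}$ for
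$x\in\mathcal F$. Summing over the possible intersections of two such sets gives
\[
\frac{\bar\Delta}{\mu^2}\le\sum_{j\ge1}\binom Nj\Bigl(\frac2\kappa\Bigr)^j
\le\frac{4N}{\kappa}.
\]
So a random $Z$ contains no $S_x$ with probability at most $\eta$. It is shattered
by $Y'$ with probability more than $\eta$. Hence some $S_x$ is shattered, which
proves $(\ast)$.

\emph{Discarding exceptional tests.} Suppose that a correct circuit has gates
$g_1,\dots,g_M$, with $M\le N^w/2$. Starting from $X_0=X$ and $Y_0=Y$, perform the
following steps for $i=1,\dots,M$.
\begin{enumerate}
\item If $g_i$ is an input or a constant, let $X_i=X_{i-1}$. If it has arguments
$g_j$ and $g_k$, let $X_i$ consist of those $x\in X_{i-1}$ that extend some small
pattern $\alpha$ with $g_j(x)\ge\theta_j(\alpha)$ and $g_k(x)\ge\theta_k(\alpha)$.
\item For each small $\alpha$, let $\theta_i(\alpha)$ be the least $\theta$ such
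that $\{x\in X_i:g_i(x)\le\theta\}$ contains a family spread over $\alpha$. Put
$\theta_i(\alpha)=\infty$ if there is none.
\item Start with $Y_i=Y_{i-1}$. For small $\alpha$, write
\[
Y_i(\alpha,\beta)=\{y\in Y_i:\ y(\alpha)=\beta,\ g_i(y)>\theta_i(\alpha)\}.
\]
While one of these sets is nonempty and has at most $\eta|Y|$ members, delete it
from $Y_i$.
\end{enumerate}

For each $i$, a pair $(\alpha,\beta)$ causes at most one deletion. The total
fraction of $Y$ deleted is thus at most $M(2D+1)^N\eta$, which is less than $1$ for
large $N$. So $Y_M\ne\emptyset$.

Next we show that $R=X_{i-1}\setminus X_i$ has at most $D^NN^{-w}$ members. Suppose
that it has more. Write $R_\alpha$ for its members that extend $\alpha$, and choose
a maximal pattern $\alpha$ with $|R_\alpha|\ge(2\kappa)^{-|\alpha|}|R|$. Since
$|R_\alpha|\le D^{N-|\alpha|}$, we have
$N^{|\alpha|}\le(D/2\kappa)^{|\alpha|}<N^w$, so $\alpha$ is small. By maximality,
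every subfamily with at least half the members of $R_\alpha$ is spread over
$\alpha$. As $R\subseteq X_j$, fewer than half the members of $R_\alpha$ can then
have $g_j(x)<\theta_j(\alpha)$. The same holds for $g_k$. So some member of
$R_\alpha$ passes the test in step 1, a contradiction.

It follows that $|X_M|\ge D^N/2$. Therefore $X_M$ is spread over the empty pattern,
and $\theta_M(\emptyset)<0$. Since $g_M(y)\ge0$ for all $y$, the set
$Y_M(\emptyset,\emptyset)$ is nonempty.

\emph{The contradiction.} We prove by induction on $i$ that $Y_i(\alpha,\beta)$ is
empty whenever $\beta$ is safe. Suppose otherwise, and let $J$ be the domain of
$\alpha$. Then $\theta_i(\alpha)$ is finite and $|Y_i(\alpha,\beta)|>\eta|Y|$. By
$(\ast)$, there is an $x\in X_i$ such that every extension $z$ of $\beta$ equals
$y(x)$ for some $y\in Y_i$ with $g_i(y)>g_i(x)$. In particular, $g_i$ is not a
constant.

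Suppose that $g_i$ is an input belonging to the constraint $uv$. Choose $z$ to
violate only a vertex of $U(J)\setminus\{u,v\}$. The inequality $g_i(y)>g_i(x)$
says that $x$ allows the corresponding pair of values and that $y$ forbids it. So
it is the pair given by $x$. But $y(x)=z$ satisfies the parity conditions at $u$
and $v$, so $y$ allows this pair.

Suppose instead that $g_i$ has arguments $g_j$ and $g_k$. Let $\alpha'$, with
domain $J'$, be the small pattern that step 1 provides for $x$. The components
$U(J)$ and $U(J')$ intersect. Choose $z$ to violate only a vertex in their
intersection, so that $z|_{J'}$ is safe. By monotonicity, one argument, say $g_j$,
has $g_j(y)>g_j(x)\ge\theta_j(\alpha')$. Since $Y_i\subseteq Y_j$, we get
$y\in Y_j(\alpha',z|_{J'})$, contrary to the induction hypothesis.

The empty string is safe, so this contradicts
$Y_M(\emptyset,\emptyset)\ne\emptyset$. Hence $M>N^w/2=2^{\Omega(N\log N)}$.
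\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a rational $c$ with $0<c<\varepsilon/500$, and let $C$ be sufficiently large.
For large $n$ we have $d\ge C\lambda$. Let $\tau$ be given by
Lemma~\ref{lem:embed}, so that $\ell=2\tau+1\le7\lambda$, and let
$B=\lceil L/\ell\rceil\le n^c$.

For (a), take $q=\max\{2,\lfloor\sqrt{d/(C\lambda)}\rfloor\}$ variables, $h=2$, and
one constraint for each two variables. Then
$24\ell mh\le168\lambda q^2\le d$, and $H$ has size $O(n^c)$. With high
probability, Lemma~\ref{lem:embed} finds an expansion of $H$ hosted by $G$. This
event does not depend on $F$. Pad $F$ to $q$ vertices, and regard three of the four
values as colors. Let each constraint allow all pairs of colors, except equal
colors on adjacent vertices. Lemma~\ref{lem:duals} gives the required duals.

For (b), take the scheme of Lemma~\ref{lem:mono} with the largest $N$ for which
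$24\ell Nh\le d$. Since $h=\Theta(\log N)$ and $d/\lambda\ge C$, this $N$ is large
enough for the lemma, and $N\log N=\Omega(d/\lambda)$. The size of $H$ is
$B+O(N^{25})=O(n^{25c})$, so with high probability $G$ hosts an expansion of it. In
a circuit that prices $G$, replace the duals that do not depend on the instance by
their constant values from Lemma~\ref{lem:duals}. Lemma~\ref{lem:mono} applies to
the resulting circuit, which therefore has $2^{\Omega(d/\lambda)}$ gates. The
implied constant does not depend on $C$, so this is at least $2^{d/(C\lambda)}$
when $C$ is large.
\end{proof}

Part (a) rules out even an algorithm that works on a small share of the graphs.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $K-L\ge n^{\Omega(1)}$, and let $p$,
$K$, $L$, and $|A|$ be computable in time polynomial in $n$. Say that an algorithm
\emph{handles} $G$ if, for all admissible duals, it returns a negative chain
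whenever one exists. If a polynomial-time algorithm handles $G(n,p)$ with
probability bounded away from zero, then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\begin{proof}
Given $F$, choose $n$ to be a sufficiently large polynomial in its size, sample
$G$, and apply the reduction. Accept only if the expansion is found and the
algorithm returns a valid negative chain. This never happens when $F$ is not
3-colorable, and it happens with constant probability when $F$ is.
\end{proof}

If we may choose the graph, then the factor $\lambda$ and the upper bounds on the
caps disappear.

\begin{theorem}\label{thm:worst}
There is a constant $C$ with the following property. For all $L\ge1$ and
$K\ge L+C$, some unit-weight compatibility graph with one altruist and
$L+O((K-L)^{25})$ vertices cannot be priced by a monotone circuit with fewer than
$2^{(K-L)/C}$ gates.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}(b) with $\tau=1$, $\ell=3$, and
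$d=K-L$, taking $G$ to be the expansion itself. It has $3B+O(N^{25})$ vertices.
\end{proof}

The same choice of $G$ in part (a) gives a deterministic reduction for each fixed
$L$. This recovers the NP-completeness theorem of Plaut \emph{et al.}~\cite{PDS},
both for chains alone and for cycles and chains jointly.

\section{Conclusion \& implications}

With worst-case duals and suitable caps, chain pricing is hard on almost every
compatibility graph of density between $(1+\varepsilon)/n$ and $n^{-\varepsilon}$.
Unit weights and two pairs of negative cost suffice, whereas one such pair is easy.
At constant density, unit-weight pricing is polynomial on almost every graph. These
results apply to any barter market with the same chain structure.

For a pricing routine that unrolls into a monotone circuit, no amount of
preprocessing of the graph avoids an exponential dependence on $K-L$ in the worst
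case. The same holds on typical graphs when
$n^{-1+\varepsilon}\le p\le n^{-\varepsilon}$ and $K\le n^c$. This gives a further
reason, in sparse pools with long chains, to consider formulations that need no
chain pricing, such as the position-indexed models of Dickerson \emph{et
al.}~\cite{DMPST}.

We have not shown that our duals arise in a typical run of a solver. Our
unconditional bound is also limited to monotone circuits, and we have not
determined the best base of its exponential.

\end{document}
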